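# NONSTATIONARY CONVEX OPTIMIZATION WITH OBSERVED PARAMETERS: TRACKING WITHOUT SLOW DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ermoliev and Gaivoronski proved that the stochastic projection method tracks the optimal value of a parametric convex problem when the parameter moves slowly. We remove the restriction on the motion by giving the method a memory. The feasible sets are compact and of bounded diameter, and the problem depends uniformly continuously on an observed parameter. Each iteration supplies one quasigradient at the current point, with vanishing bias and bounded conditional second moment.

A single on-line procedure tracks with probability 1 along every parameter sequence in a bounded subset of $R^k$. For a sequence given in advance in an arbitrary metric space, tracking with probability 1 is possible for all such problems if and only if an explicit family of series converges. With Lipschitz dependence and no bias, both constructions bound the error at all iterations simultaneously. For each nonrandom sequence and each iteration, the bound is minimax optimal up to a power of a logarithm.

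## I. INTRODUCTION

A problem which is solved repeatedly often depends on a changing parameter, such as a revised estimate or the state of the environment. Let $\phi(x,u^s)$ be the objective function and $D(u^s)$ the feasible set at iteration $s=0,1,\ldots$ The controls $x^s\in D(u^s)$ *track* the problem if

$$e_s=\phi(x^s,u^s)-\min\{\phi(x,u^s)\mid x\in D(u^s)\}\to0 .\tag{1}$$

The main theorem of Ermoliev and Gaivoronski (1982, Theorem 2) concerns the method

$$x^{s+1}=\pi_X(x^s-\rho_s\xi^s),\tag{2}$$

where $X$ is a fixed convex compact set and $\xi^s$ is a stochastic quasigradient. The function $\phi$ is convex in $x$ and Lipschitz in $u$, and $u^s$ lies in a compact subset of $R^k$. The theorem gives (1) with probability 1 under the usual conditions on noise and step-sizes and the *drift condition*

$$\|u^{s+1}-u^s\|/\rho_s\to0 .\tag{3}$$

This paper shows that the possibility of tracking is governed by the number of earlier parameters near the current one, however long ago they occurred. With $d$ the distance between parameters, put

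$$N_s(r)=\#\{t<s\mid d(u^t,u^s)\le r\},\qquad R_s=\inf_{r>0}\Big\{r+\frac1{\sqrt{1+N_s(r)}}\Big\}.$$

We work under the assumptions of Section III. They allow moving feasible sets and merely uniformly continuous dependence on $u$, and they take the second moment bound in conditional form. The results are as follows.

1. For parameters in a bounded subset of $R^k$, one on-line procedure achieves (1) with probability 1 *without any drift condition*. The parameters may depend on past controls and observations. This is our main result (Theorem 4).

2. For a sequence given in advance in any metric space, a procedure achieving (1) with probability 1 for all problems exists *if and only if*
$$\sum_{s=0}^\infty\exp\{-rN_s(r)\}<\infty\quad\text{for every }r>0\tag{4}$$
(Theorems 5 and 6).

3. With Lipschitz dependence and unbiased quasigradients, in both settings one can achieve $e_s\le CR_s\ln^{5/2}(s+2)$ for all $s$, with $EC<\infty$. For every nonrandom sequence and every $s$, no procedure guarantees $Ee_s<R_s/6$ on a normalized class of such problems.

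The procedures differ from (2), which cannot have the first property, and their memory grows with time. We do not claim that the power of the logarithm is optimal.

Later work on nonstationary problems also relies on limited drift. Besbes, Gur and Zeevi (2015) bound the cumulative error under a variation budget. Cutler, Drusvyatskiy and Harchaoui (2021) bound the current error for smooth, strongly convex functions in terms of the drift per step. Huang and Wang (2023) adapt to unknown drift by selecting a window of recent sample loss functions.

The closest work on arbitrary parameter sequences concerns learning with side information. Hazan and Megiddo (2007) run a separate learner in each small region of the parameter space, and Slivkins (2014) refines the regions adaptively. Li, Chen and Hong (2019) use stochastic approximation within the regions. We borrow the idea of partitioning from this literature. Its guarantees, like those of Kulkarni and Posner (1995) for nearest neighbor estimation, concern cumulative errors and so permit infinitely many large values of $e_s$. In (1), every sufficiently late point at which an observation is taken must itself be nearly optimal.

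## II. A SIMPLE EXAMPLE

Let $X=[-1,1]$, $\phi(x,u)=xu$ and $u^s=(-1)^s$, with exact gradients $\xi^s=u^s$. For any $\rho_s\ge0$, method (2) gives $u^sx^{s+1}\le u^sx^s$. Hence

$$e_s+e_{s+1}=2+u^sx^s-u^sx^{s+1}\ge2 ,$$

and no choice of step-sizes yields (1). Two copies of (2), one for each value of the parameter, solve this example.

In general the parameter never repeats, so each copy must serve a small region of parameters and the regions must shrink. This raises three difficulties. The objective oscillates within a region. Each of infinitely many copies must remain accurate throughout its life, although the noise has only two moments. Finally, an accurate starting point must be available whenever a copy is created. Sections IV–VI deal with these in turn.

## III. STATEMENT OF THE PROBLEM

Let $(U,d)$ be a metric space, and let $\pi_u$ denote projection on $D(u)\subset R^n$. At iteration $s$ we observe $u^s\in U$, choose $x^s\in D(u^s)$, and then observe $\xi^s$. A *procedure* is a measurable, possibly randomized, rule for this choice. It knows the sets $D(u)$, but has access to $\phi$ only through the $\xi^s$. We assume throughout that:

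(A) Each $D(u)$ is a nonempty convex compact set of diameter at most $M$, and $\phi(\cdot,u)$ is convex and continuous on it.

(B) There is a finite nondecreasing function $\omega$, with $\omega(t)\to0$ for $t\to0$, such that for all $u,v\in U$ and $x\in D(u)$,
$$\|\pi_vx-x\|\le\omega(d(u,v)),\qquad|\phi(\pi_vx,v)-\phi(x,u)|\le\omega(d(u,v)).$$

(C) For a filtration $\{F_s\}$, the variables $u^s,x^s$ are $F_s$-measurable, $\xi^s$ is $F_{s+1}$-measurable, and $E\{\|\xi^s\|^2\mid F_s\}\le G^2$. The vector $g^s=E\{\xi^s\mid F_s\}$ satisfies
$$\phi(x^s,u^s)-\phi(z,u^s)\le\langle g^s,x^s-z\rangle+\gamma_s,\qquad z\in D(u^s),$$
where $0\le\gamma_s\to0$ with probability 1.

We call the problem *Lipschitz* if $\omega(t)=Lt$ and $\gamma_s=0$. Write $e(x,u)=\phi(x,u)-\min_{D(u)}\phi(\cdot,u)$. By (B), the optimal values at $u$ and $v$ differ by at most $\omega(d(u,v))$, so

$$e(\pi_vx,v)\le e(x,u)+2\omega(d(u,v)),\qquad x\in D(u).\tag{5}$$

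The setting of Ermoliev and Gaivoronski corresponds to $D(u)=X$, $\omega(t)=Lt$ and $\gamma_s=M\|a^s\|$, where $a^s$ is the bias of $\xi^s$. They also formulate the problem with moving sets $D(u)$, but their theorem does not cover it.

Their moment bound is written without conditioning. Once (3) is dropped, an unconditional bound is insufficient for any procedure. To see this, take $\phi=\pm xu$ on $[-1,1]$, and independent $u^s\in\{0,1\}$ with $P\{u^s=1\}=1/(s+1)$. Let $\xi^s=u^s(\pm1+\sqrt{s+1}\,z_s)$, with independent standard normal $z_s$. Then $E|\xi^s|^2\le2$. With probability 1, $u^s=1$ infinitely often and $\sum u^s/(s+1)<\infty$. Given the parameters, the two Gaussian laws of the observations are therefore mutually absolutely continuous, and (1) cannot hold with probability 1 for both signs.

Below, $c$ denotes a positive constant whose value may change from line to line. It never depends on the dimension $n$.

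## IV. THE PERTURBED PROJECTION METHOD

We begin with a deterministic estimate which controls every iterate.

**THEOREM 1.** *Let $Y$ be a convex compact set of diameter at most $M$, and $f$ a continuous function with $\min_Yf=0$. Let $\rho,\eta>0$, let $T\ge2$ and $0\le\tau<T$ be integers, and let*
$$y^0\in Y,\qquad y^{i+1}=\pi_Y(y^i-\rho v^i),\quad i<\tau .$$
*Assume that there are vectors $\bar g^0,\ldots,\bar g^\tau$ of norm at most $G$ such that*

(a) $f(y^i)-f(z)\le\langle\bar g^i,y^i-z\rangle+\eta$ *for $z\in Y$ and $i\le\tau$;*

(b) $\big\|\sum_{i=p}^{q-1}(v^i-\bar g^i)\big\|\le Z\sqrt{q-p}$ *for $0\le p<q\le\tau$.*

*Put $\ell=\lceil\log_2T\rceil$ and $\Theta=\eta\ln(2+1/\eta)+\rho\ell^4+1/(\rho T)$. Then*
$$f(y^\tau)\le2f(y^0)+c\Theta ,$$
*and if $\tau=T-1$,*
$$f(y^\tau)\le\tfrac14f(y^0)+c\Theta .$$
*Here $c$ depends only on $G,M,Z$.*

*Proof.* Put $v^\tau=\bar g^\tau$. This defines $y^{\tau+1}$ and extends (b) to $q=\tau+1$. Write
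$$\zeta^i=v^i-\bar g^i,\quad f_i=f(y^i),\quad H=\max_{i\le\tau}f_i,\quad W=H+\Theta,\quad K=\max_{0\le p<q\le\tau+1}\frac{\|y^q-y^p\|}{\sqrt{q-p}} .$$

For an integer interval $I=[p,q)$ of length $m$, let $\Sigma(I)=\sum_{i\in I}\langle\zeta^i,y^i-y^p\rangle$. If $m\ge2$, split $I$ at $p'=p+\lceil m/2\rceil$ into $I_1$ and $I_2$. Then
$$\Sigma(I)=\Sigma(I_1)+\Sigma(I_2)+\Big\langle\sum_{i\in I_2}\zeta^i,\;y^{p'}-y^p\Big\rangle .$$
The last term has absolute value at most $ZK\sqrt{|I_1||I_2|}\le ZKm/2$. Since $\Sigma(I)=0$ for $m=1$, induction gives
$$|\Sigma(I)|\le ZKm\lceil\log_2m\rceil/2\le ZKm\ell/2 .$$

We have $\|v^i\|\le G+Z$. Hence, for $z\in Y$,
$$\|y^{i+1}-z\|^2\le\|y^i-z\|^2-2\rho\langle v^i,y^i-z\rangle+\rho^2(G+Z)^2 .$$
Summing over $I$ and using (a), (b) and the bound on $\Sigma(I)$, we obtain

$$\frac{\|y^q-z\|^2}{2\rho m}+\frac1m\sum_{i\in I}f_i\le f(z)+\frac{\|y^p-z\|^2}{2\rho m}+\frac{Z\|y^p-z\|}{\sqrt m}+\theta,\tag{6}$$

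where $\theta=\eta+\rho(G+Z)^2/2+ZK\ell/2$.

Taking $z=y^p$ gives $K^2\le2\rho(H+\theta)$. Now $\rho ZK\ell\le K^2/2+\rho^2Z^2\ell^2/2$, $\eta\le2\Theta$ and $\rho\ell^4\le\Theta$. Therefore

$$K\le c\sqrt{\rho W},\qquad\theta\le\eta+c\sqrt{\Theta W}/\ell .\tag{7}$$

Fix $t\le\tau$. For $1\le m\le t+1$, let $S_m$ be the mean of $f_{t-m+1},\ldots,f_t$. Inequality (6) with $z=y^{t-m+1}$ gives

$$S_m\le f_{t-m+1}+\theta .\tag{8}$$

For $m\ge2$ we have $(m-1)S_{m-1}=mS_m-f_{t-m+1}$, and hence $S_{m-1}\le S_m+\theta/(m-1)$. Consequently

$$S_m\le S_{m'}+\theta\,(1+\ln(m'/m)),\qquad m\le m'\le t+1 .\tag{9}$$

Now choose
$$m_1=\lceil1/(\rho\Theta)\rceil\le T,\qquad m'=\min\{m_1,t+1\},\qquad m=\min\{\lceil\Theta/\rho\rceil,m'\}.$$
Apply (a) at $y^t$, with $z=y^{t-m+1},\ldots,y^t$, and average. By (7),
$$f_t\le S_m+\eta+GK\sqrt{m-1}\le S_m+c\sqrt{\Theta W}.$$
Moreover, $m'/m\le\min\{T,1+\Theta^{-2}\}$. From (7) and $\Theta\ge\eta/2$ it follows that
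$$\theta\,(1+\ln(m'/m))\le\eta\,(1+\ln(1+4\eta^{-2}))+c\sqrt{\Theta W}\le c\sqrt{\Theta W}.$$
Thus (9) yields $f_t\le S_{m'}+c\sqrt{\Theta W}$.

If $m'=m_1$, take a minimizer of $f$ as $z$ in (6). This gives
$$S_{m'}\le M^2\Theta/2+ZM\sqrt{\rho\Theta}+\theta\le c\sqrt{\Theta W}.$$
Otherwise $m'=t+1$, and (8) gives $S_{m'}\le f_0+\theta$. In both cases
$$f_t\le f_0+c\sqrt{\Theta W}\le f_0+W/2+c\Theta .$$
Maximizing over $t$ yields $H\le2f_0+c\Theta$. For $t=T-1$ the first case applies, so
$$f_t\le c\sqrt{\Theta W}\le W/8+c\Theta\le f_0/4+c\Theta .\qquad∎$$

The passage from (8) to (9) is the suffix averaging argument of Shamir and Zhang (2013). The splitting used for $\Sigma(I)$ is a discrete form of the estimate in Young's (1936) theory of integration.

## V. GRADUAL TRUNCATION PROCEDURES

We need directions which satisfy condition (b) of Theorem 1 with high probability. A low truncation level produces too much bias, while a high level permits large jumps. We therefore let the level *grow with the age of each observation*.

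Let $[\xi]_t$ be the projection of $\xi$ on the ball of radius $\sqrt t$ about the origin, with $[\xi]_t=0$ for $t\le0$. Suppose that some of the iterations are placed in batches $B_0,\ldots,B_{T-1}$. The batches are filled in this order, and each is complete when it has $b$ elements. Define

$$V^q=\frac1b\sum_{i<q}\sum_{s\in B_i}[\xi^s]_{q-i},\qquad v^i=V^{i+1}-V^i,\qquad\bar g^i=\frac1b\sum_{s\in B_i}g^s .\tag{10}$$

The direction $v^i$ is available as soon as $B_i$ is complete.

**THEOREM 2.** *Assume that $T$ and $b$ are nonrandom and that each event $\{s\in B_i\}$ belongs to $F_s$. Put $Z=3+4G+4G^2$. Then, with probability at least $1-2T^2e^{-b}$,*
$$\Big\|\sum_{i=p}^{q-1}(v^i-\bar g^i)\Big\|\le Z\sqrt{q-p}\tag{11}$$
*for all $0\le p<q\le T$ such that $B_{q-1}$ is eventually complete.*

*Proof.* Fix $p<q$, put $m=q-p$, and write $E_s=E\{\cdot\mid F_s\}$. Let
$$\chi^s=[\xi^s]_{q-i}-[\xi^s]_{p-i}\quad\text{if }s\in B_i,\ i<q,$$
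and $\chi^s=0$ otherwise. Then $\|\chi^s\|\le\sqrt m$ and $b(V^q-V^p)=\sum_s\chi^s$.

We integrate the bound $P\{\|\xi^s\|>t\mid F_s\}\le G^2/t^2$. For $s\in B_i$ with $p\le i<q$,
$$\|E_s\chi^s-g^s\|\le G^2(q-i)^{-1/2},\qquad E_s\|\chi^s\|^2\le G^2 .$$
For $s\in B_i$ with $i<p$,
$$E_s\|\chi^s\|\le G^2\big[(p-i)^{-1/2}-(p-i+m)^{-1/2}\big],\qquad E_s\|\chi^s\|^2\le\sqrt m\,E_s\|\chi^s\| .$$
In each range of $i$, the first bounds sum to at most $G^2\sum_{t=1}^mt^{-1/2}\le2G^2\sqrt m$. Therefore $\sum_sE_s\|\chi^s\|^2\le3G^2mb$ always. When $B_{q-1}$ is complete, we also have

$$\Big\|\frac1b\sum_sE_s\chi^s-\sum_{i=p}^{q-1}\bar g^i\Big\|\le4G^2\sqrt m .\tag{12}$$

We use the Bernstein form of the inequality of Pinelis (1994, Theorem 3.4). Suppose that a martingale in a Euclidean space starts at zero, has increments of norm at most $\alpha$, and has conditional second moments of the increments summing to at most $\beta^2$. Then the probability that its norm ever reaches $t$ is at most
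$$2\exp\{-t^2/(2\beta^2+2\alpha t/3)\}.$$

Apply this to the increments $\chi^s-E_s\chi^s$, with $\alpha=2\sqrt m$, $\beta^2=3G^2mb$ and $t=zb\sqrt m$, where $z=3+4G$. Since $z^2\ge6G^2+4z/3$, the probability is at most $2e^{-b}$. Together with (12), this proves (11) for one pair $(p,q)$. There are at most $T^2$ pairs. ∎

Truncation of stochastic gradients is a standard device (Nazin et al. 2019), and returning the removed part later resembles error feedback (Karimireddy et al. 2019). Some modification of (2) is needed for our rates even in the stationary case. Ou, Paudice and Wang (2026) show that, under a second moment bound, the best almost sure rate exponent of (2) is $1/4$. For smooth stationary problems, Peng, Tang and Jia (2026) show that ordinary truncation has the time-uniform exponent $2/5$, and they attain $1/2$ by taking observations at a running average. Thus the exponent $1/2$ for a constant parameter is not in itself new.

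## VI. RUNS AND SCHEDULES

For $j=1,2,\ldots$ put
$$\rho_j=2^{-j}j^{-3},\qquad T_j=4^jj^2 .$$
A *run of level $j$* has a center $w\in U$, a batch size $b$, and a starting point $y^0\in D(w)$. It occupies at most $T_jb$ iterations, which need not be consecutive, and these fill the batches $B_0,\ldots,B_{T_j-1}$. The run uses

$$x^s=\pi_{u^s}y^i\quad(s\in B_i),\qquad y^{i+1}=\pi_w(y^i-\rho_jv^i),\tag{13}$$

with $v^i$ given by (10). It is *finished* when all its batches are complete, and its *result* is $y^{T_j-1}$. Runs of level 1 start from $\pi_w0$.

A *schedule* assigns each iteration $s$ to at most one run and gives it an integer index $J_s\ge0$. These decisions must be $F_s$-measurable.

**THEOREM 3.** *Assume that for some constant $\kappa$:*

(a) *each iteration $s$ of a run of level $j$ with center $w$ satisfies $d(u^s,w)\le\kappa2^{-j}$;*

(b) *a run of level $j\ge2$ with center $w$ starts from $\pi_wy$, where $y$ is the result of a previously finished run of level at least $j-1$ with center within $\kappa2^{-j}$ of $w$;*

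(c) *if $J_s\ge1$, either $s$ belongs to a run of level at least $J_s$, or $x^s=\pi_{u^s}y$, where $y$ is the result of a finished run of level at least $J_s$ with center within $\kappa2^{-J_s}$ of $u^s$;*

(d) *the $\nu$-th run of level $j$ to start has a nonrandom batch size $b_{j\nu}$, and $\sum_\nu T_j^2e^{-b_{j\nu}}\le4^{-j}$.*

*Then $e_s\to0$ almost surely on the event $\{J_s\to\infty\}$. For a Lipschitz problem,*
$$E\sup_s\frac{e_s}{(J_s+1)2^{-J_s}}\le c,\tag{14}$$
*where $c$ depends only on $G,L,M,\kappa$.*

*Proof.* Let $j_1\ge1$ be the smallest integer such that (11) holds in all runs of level greater than $j_1$. By Theorem 2 and (d), $P\{j_1>j\}\le2\sum_{i>j}4^{-i}$. Thus $j_1$ is finite with probability 1, and $E2^{j_1}\le c$.

By (b), a run of level $j$ contains only iterations $s\ge j-1$. Define
$$\eta_j=2^{-j}+2(1+G)\,\omega(\kappa2^{-j})+\sup_{s\ge j-1}\gamma_s .$$
With probability 1 these numbers are finite and decrease to zero.

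Consider a run of level $j$, and put $f=e(\cdot,w)$. For $s\in B_i$ and $z\in D(w)$, assumptions (B), (C) and $\|g^s\|\le G$ give

$$f(y^i)-f(z)\le\phi(x^s,u^s)-\phi(\pi_{u^s}z,u^s)+2\omega(\kappa2^{-j})\le\langle g^s,y^i-z\rangle+\eta_j .\tag{15}$$

If $j>j_1$, Theorem 1 therefore applies to every point $y^\tau$ used by the run. For $i<\tau$ we take $\bar g^i$ from (10), and for $\bar g^\tau$ we take $g^s$ with any $s\in B_\tau$.

Let $\Theta_j$ be the supremum of the corresponding quantities $\Theta$ over all levels at least $j$. We have $\lceil\log_2T_j\rceil\le4j$ and
$$\rho_j(4j)^4+1/(\rho_jT_j)=257j2^{-j}.$$
Hence $\Theta_j\to0$, and $\Theta_j\le cj2^{-j}$ for a Lipschitz problem.

Let $\Delta_j$ be the supremum of $e(y,w)$ over the results $y$ and centers $w$ of all finished runs of level at least $j$, or zero if there are none. From (15), $\Delta_j\le GM+\eta_1$ for every $j$. By (b) and (5), a run of level at least $j\ge2$ starts with error at most $\Delta_{j-1}+\eta_j$. The two conclusions of Theorem 1, together with (c), (5) and $\eta_j\le2\Theta_j$, give for $j>j_1$

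$$\Delta_j\le\tfrac14\Delta_{j-1}+c\Theta_j,\qquad e_s\le2\Delta_{j-1}+c\Theta_j\quad\text{if }J_s=j .\tag{16}$$

Thus $\Delta_j\to0$, and the first assertion follows.

For a Lipschitz problem, iteration of (16) gives
$$\Delta_j\le c\,4^{j_1-j}+c\sum_{i\le j}4^{i-j}\,i2^{-i}\le c\,2^{j_1}j2^{-j},\qquad j\ge j_1 .$$
Also $e_s\le GM$ by (C), which covers the iterations with $J_s\le j_1$. Consequently $e_s\le c\,2^{j_1}(J_s+1)2^{-J_s}$ for all $s$, and (14) follows. ∎

## VII. TRACKING WITHOUT A DRIFT CONDITION

Let $U\subset R^k$, with the Euclidean distance. The *cells* of level $j$ are the half-open dyadic cubes of side $2^{-j}$. Each cell carries at most one run, of the same level. At iteration $s$, the *on-line procedure* does the following, breaking ties by a fixed rule.

1. Let $J_s$ be the largest $j\ge1$ such that $u^s$ is within distance $2^{-j}$ of the cell of a finished run of level at least $j$. Call such a run the *witness*. If there is no such $j$, put $J_s=0$.

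2. Put $j=J_s+1$ and take the cell of level $j$ containing $u^s$. If it has no run, open one with center $u^s$. Start it from the projection of the result of the witness, or from $\pi_{u^s}0$ if $j=1$. If this is the $\nu$-th run of level $j$, give it the batch size
$$b_{j\nu}=\lceil2\ln(2^jT_j(\nu+1))\rceil .$$

3. Assign $s$ to the run of this cell, and apply (13).

The run in step 3 is unfinished, by the maximality of $J_s$. The procedure does not use $G$, $M$ or $\omega$.

**THEOREM 4.** *Assume that (A)–(C) hold and that $U\subset R^k$ is bounded. Then, for every adapted sequence $\{u^s\}$, the on-line procedure satisfies*
$$\lim_{s\to\infty}\big[\phi(x^s,u^s)-\min\{\phi(x,u^s)\mid x\in D(u^s)\}\big]=0$$
*with probability 1. For a Lipschitz problem,*
$$E\sup_s\frac{e_s}{R_s\ln^{5/2}(2/R_s)}\le c,\tag{17}$$
*where $c$ depends only on $G,L,M,k$ and the diameter of $U$.*

*For arbitrary $U\subset R^k$, convergence holds almost surely on the event that $N_s(r)/\ln s\to\infty$ for every $r>0$. For a Lipschitz problem and any adapted sequence,*
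$$E\sup_s\frac{e_s}{R_s\ln^{5/2}(s+2)}\le c,\tag{18}$$
*where $c$ depends only on $G,L,M,k$.*

*Proof.* The conditions of Theorem 3 hold with $\kappa=2+2\sqrt k$; for (d) we use $\sum_{\nu\ge1}(\nu+1)^{-2}<1$. It remains to bound $J_s$ from below.

Put $j=J_s+1$, and let $t<s$ satisfy $\|u^t-u^s\|\le2^{-j-2}$. Then $J_t\le j$. Otherwise the witness at $t$ would have level greater than $j$ and its cell would be within $2^{-j}$ of $u^s$, giving $J_s\ge j$. Hence $t$ belongs to a run of some level $i\le j+1$.

At most $3^k$ cells of each such level meet the ball of radius $2^{-j-2}$ about $u^s$. Their batch sizes are at most $c(i+\lambda_s)$. Here we may always take $\lambda_s=\ln(s+2)$, because $\nu\le s$. For bounded $U$ we may take $\lambda_s=0$, because $\nu\le c2^{ik}$. Adding the lengths of these runs, we obtain

$$N_s(2^{-j-2})\le c\,4^jj^2(j+\lambda_s),\qquad j=J_s+1 .\tag{19}$$

It follows that $J_s\to\infty$ whenever

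$$N_s(r)/(1+\lambda_s)\to\infty\quad\text{for every }r>0 .\tag{20}$$

A bounded $U$ is covered by finitely many sets of diameter at most $r$. Each is visited at most $N+1$ times by iterations with $N_s(r)\le N$. Hence $N_s(r)\to\infty$ for every sequence in $U$. Theorem 3 now gives both convergence statements.

For the rates, note that for each $r$ either $r\ge2^{-j-2}$ or $N_s(r)$ is bounded by (19). Therefore $2^{-j}\le cR_s\,j\sqrt{j+\lambda_s}$. Also $(s+1)^{-1/2}\le R_s\le1$. Put $\Lambda_s=\ln(2/R_s)$. If $j\le2\log_2(2/R_s)$, we obtain

$$j2^{-j}\le cR_s\Lambda_s^2\sqrt{\Lambda_s+\lambda_s}.\tag{21}$$

For larger $j$ we have $j2^{-j}\le2\cdot2^{-j/2}\le R_s$, so (21) holds again. Since $\Lambda_s\le c\ln(s+2)$, estimates (17) and (18) follow from (14). ∎

The quantity $R_s$ reflects both slow motion and recurrence. If $d(u^{t+1},u^t)\le\delta$ for all $t$, then $N_s(m\delta)\ge m$ for $m\le s$, and so $R_s\le c(\delta^{1/3}+(s+1)^{-1/2})$. The exponent $1/3$ agrees with that of Besbes, Gur and Zeevi (2015) for the average error. If the sequence has period $P$, then $R_s\le\sqrt{P/(s+1)}$, however large its jumps.

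In simultaneous estimation and optimization, $u^s$ estimates an unknown $u_s^*\in U$. Suppose that $U$ is bounded and $\|u^s-u_s^*\|\to0$ with probability 1. For a fixed feasible set, Theorem 4 and (5) give $e(x^s,u_s^*)\to0$ with probability 1. No relation between the step-sizes for estimation and optimization is required.

## VIII. AN EXACT CRITERION IN METRIC SPACES

Now let $U$ be any metric space, for instance a space of functions or probability distributions. Let the sequence $\{u^s\}$ be nonrandom and given in advance. There is no longer a bound such as $3^k$ on the number of neighboring cells, so we form the runs directly from groups of iterations. The grouping is related to greedy clustering with a minimum cluster size (Aggarwal et al. 2006), but it must also respect the order of time and share the iterations among the levels.

**THEOREM 5.** *Let $\{u^s\}$ be a nonrandom sequence in a metric space. There are schedules, depending only on this sequence, with the following properties.*

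(i) *If (4) holds, one schedule gives (1) with probability 1 for every problem satisfying (A)–(C).*

(ii) *Whether or not (4) holds, one schedule gives (18) for every Lipschitz problem, with $c$ depending only on $G,L,M$.*

*Proof.* Take numbers $\lambda_s\ge0$ with $\sum_se^{-\lambda_s}\le1$, to be specified later. Define
$$b_j(s)=\Big\lceil2\ln(2^jT_j)+\min\{\lambda_t\mid t\ge0,\ d(u^t,u^s)\le2\cdot2^{-j}\}\Big\rceil .$$
The minimum is attained because $\lambda_t\to\infty$.

We plan the runs in stages $s=0,1,\ldots$, before any observation is made. Call $u$ *$j$-covered* if a run already planned has level at least $j$ and center within $4\cdot2^{-j}$ of $u$. At stage $s$, examine $j=1,2,\ldots$ in turn. Suppose that $u^s$ is not $j$-covered and that at least $T_jb_j(s)$ unassigned iterations $t<s$ satisfy
$$d(u^t,u^s)\le2^{-j},\qquad J_t\ge j-1 .$$
Then assign exactly $T_jb_j(s)$ of them to a new run of level $j$, with center $u^s$ and batch size $b_j(s)$.

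Only finitely many runs arise at each stage. At the end of stage $s$, let $J_s$ be the largest $j$ for which $u^s$ is $j$-covered, or zero if there is none. Call a covering run the witness of $s$. All its iterations precede $s$.

When the plan is executed, a run of level at least 2 starts from the projected result of the witness of its first iteration. An iteration which is never assigned uses the projected result of its own witness, or $\pi_{u^s}0$ if $J_s=0$.

We check the conditions of Theorem 3 with $\kappa=9$. Conditions (a) and (b) follow from the construction and the triangle inequality. If $t$ is assigned at stage $s$ to a run of level $j$, then $J_t\le j$, since otherwise the witness of $t$ would already $j$-cover $u^s$. This proves (c). Centers of level $j$ are more than $4\cdot2^{-j}$ apart, so the minima defining their batch sizes are attained at distinct $t$. This proves (d).

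Next we prove (19) with an absolute constant. Put $j=J_s+1$ and
$$A=\{t<s\mid d(u^t,u^s)\le2^{-j-2}\},$$
and consider the plan at the end of stage $s$. The point $u^s$ is not $j$-covered. Hence $J_t\le j$ for $t\in A$, and every run meeting $A$ has level $i<j$. The center of such a run is within $2\cdot2^{-i}$ of $u^s$. There is consequently at most one such run for each $i$, and its batch size is at most $c(i+\lambda_s)$.

For $1\le i\le j+1$, consider the unassigned elements of $A$ whose index $J$ equals $i-1$. If there are any, let $t$ be the last. At stage $t$ all the others were eligible for a run of level $i$, yet $u^t$ did not become $i$-covered. So there are at most $T_ib_i(t)\le cT_i(i+\lambda_s)$ such elements. Summing over $i$ proves (19).

For (ii), take $\lambda_s=2\ln(s+2)$. Then (19) implies (21) as before, and we apply (14).

For (i), use (4) to choose $s_1<s_2<\cdots$ with
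$$\sum_{s\ge s_i}\exp\{-N_s(1/i)/i\}\le2^{-i}.$$
Put $\lambda=\ln(s_1+1)$. Set $\lambda_s=\lambda$ for $s<s_1$, and $\lambda_s=\lambda+N_s(1/i)/i$ for $s_i\le s<s_{i+1}$. Then $\sum_se^{-\lambda_s}\le1$. In the $i$-th range we have $\lambda_s\le\lambda+N_s(r)/i$ once $1/i\le r$, while (4) implies $N_s(r)\to\infty$. Thus (20) holds, so $J_s\to\infty$ and Theorem 3 applies. ∎

We finally show that neither the condition (4) nor the quantity $R_s$ can be improved. The constructions use the usual two-point and random-sign methods of nonparametric statistics (see Tsybakov 2009).

**THEOREM 6.** *Let $\{u^s\}$ be a nonrandom sequence in a metric space. Consider any procedure, which may know the whole sequence. Among the Lipschitz problems with $D(u)=[-1,1]$ and $L=G=1$:*

(i) *for each $s$ there is a problem with $Ee_s\ge R_s/6$;*

(ii) *if (4) fails, there is a problem with $\limsup e_s>0$ with probability 1.*

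*Proof.* We use $\phi(x,u)=x\mu(u)$, where $\mu$ is 1-Lipschitz and $|\mu|\le1/4$. The observations $\xi^t\in\{-1,1\}$ are independent with means $\mu(u^t)$. Their law does not depend on the controls.

(i) Put $h=R_s/4$. The inequality $R_s\le h+(1+N_s(h))^{-1/2}$ gives $h^2N_s(h)\le1/9$. Take
$$\mu_\pm(u)=\pm(h-d(u,u^s))_+ .$$
The squared Hellinger affinity of the two laws of $(\xi^0,\ldots,\xi^{s-1})$ is
$$\prod_{t<s}(1-\mu_+(u^t)^2)\ge1-h^2N_s(h)\ge8/9 .$$
Their total variation distance is therefore at most $\sqrt{1-8/9}=1/3$. Hence
$$E_+e_s+E_-e_s=h(2+E_+x^s-E_-x^s)\ge4h/3 ,$$
and one of the two expectations is at least $R_s/6$.

(ii) Let the series in (4) diverge for some $r$. Decreasing $r$ preserves divergence, so assume $r\le1$. Call a set of iterations *separated* if their parameters are pairwise more than $r/2$ apart. Starting from the empty set, for $N=0,1,\ldots$ in turn extend the current set to a maximal separated subset of $\{s\mid N_s(r)\le N\}$. Let $S$ be the union of these sets.

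Every $s$ can be attached to some $t\in S$ with $d(u^s,u^t)\le r/2$ and $N_t(r)\le N_s(r)$. The parameters attached to one $t$ are pairwise within distance $r$. Number their iterations $m=0,1,\ldots$ in order of time. The $m$-th of them satisfies $N_s(r)\ge\max\{m,N_t(r)\}\ge(m+N_t(r))/2$. Consequently

$$\infty=\sum_se^{-rN_s(r)}\le\frac1{1-e^{-r/2}}\sum_{t\in S}e^{-rN_t(r)/2}.\tag{22}$$

Write $S=\{t_1<t_2<\cdots\}$, put $h=r/8$, and let
$$\mu(u)=\sum_i\sigma_i\,(h-d(u,u^{t_i}))_+ ,$$
where the $\sigma_i$ are independent uniform signs. Points in the supports of different terms are more than $2h$ apart, so $\mu$ is 1-Lipschitz.

Let $\mathcal H_i$ be generated by the randomization of the procedure, the signs $\sigma_1,\ldots,\sigma_{i-1}$, and the observations before $t_i$. At most $N_{t_i}(r)$ of these observations depend on $\sigma_i$. Each changes the odds of $\sigma_i$, in either direction, by a factor of at most $(1+h)/(1-h)\le e^{4h}$. Since $x^{t_i}$ is $\mathcal H_i$-measurable,
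$$P\{\sigma_ix^{t_i}\ge0\mid\mathcal H_i\}\ge\tfrac12e^{-rN_{t_i}(r)/2}.$$

The event on the left belongs to $\mathcal H_{i+1}$ and implies $e_{t_i}\ge h$. By (22), its conditional probabilities have an infinite sum. Lévy's conditional Borel–Cantelli lemma shows that, with probability 1, it occurs for infinitely many $i$. By Fubini's theorem the same is true for some fixed sequence of signs. ∎

Theorems 5 and 6 together establish the criterion (4). They also identify the critical speed for unbounded parameters in $R^k$. If $\|u^{s+1}-u^s\|=o(1/\ln s)$, then $N_s(r)/\ln s\to\infty$ for every $r$, and the on-line procedure tracks by Theorem 4. If instead $u^{s+1}-u^s=a/\ln(s+2)$ on the real line, with any $a>0$, then $N_s(r)\le(r/a)\ln(s+2)$. The series (4) then diverges for $r^2\le a$, and no procedure tracks all problems with probability 1.
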